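# THE OPTIMAL ORDER OF CONVERGENCE TO ISOLATED SOLUTIONS WITH CRITICAL LAGRANGE MULTIPLIERS: SHARP BOUNDS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how far convergence to a degenerate solution of a smooth equality-constrained problem in $n$ variables can be accelerated. Suppose that, on a given box, the objective function and the constraint violation jointly grow at least as the $\nu$-th power of the distance to the solution, and that some Lagrange multiplier is critical of order at most $d$. No constraint qualification, second-order sufficient condition, or 2-regularity is assumed. We consider deterministic methods that work in exact arithmetic, may depend on $d$ and $\nu$, and evaluate derivatives up to a fixed order $p$. We prove that their best possible R-order of convergence per evaluation is

$$1+\Theta\left(\left(\frac{\ln\ln\nu}{\ln\nu}\right)^{\min\{d,\,n-1\}}\right),$$

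with constants depending only on $n$ and $p$. This rate is attained using function values alone, and it cannot be improved even on real-analytic problems.

**Key words:** equality-constrained optimization; critical Lagrange multiplier; order of criticality; singular solution; acceleration of convergence; extrapolation; R-order; lower complexity bound.

**AMS subject classifications:** 49M15, 65H10, 65K05, 65Y20, 90C30.

## 1 Introduction

Newton-type methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$, usually converge only linearly when their dual iterates approach a critical Lagrange multiplier [10, Section 7.1]. Izmailov [8] proposed to accept such convergence and to accelerate it. For multipliers critical of order 1, and under a 2-regularity condition, he proved that linesearch sequential quadratic programming (SQP) ultimately takes pure Newton steps from a starlike set of starting points. Its linear rate can then be improved by extrapolation [7]. Criticality of higher order is left open in [8], and the examples there show that the analysis fails without 2-regularity.

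This raises the question of how much acceleration is possible by any method, and of how the answer depends on the order of criticality. We study it for solutions $\bar x$ satisfying the growth condition

$$\max\{f(x)-f(\bar x),\ \|h(x)\|\}\ge\gamma\|x-\bar x\|^\nu \tag{1.2}$$

with some $\gamma>0$. For $\nu=2$ this is quadratic growth. By the Łojasiewicz inequality [2], every strict local solution of a real-analytic problem satisfies (1.2) locally with some $\nu$.

Suppose that (1.2) holds on a given box and that some multiplier is critical of order at most $d$. Theorem 3.1 shows that the best deterministic method using derivatives up to order $p$ needs, in the worst case and as $\varepsilon\to0$,

$$\Theta\left(\left(\frac{\ln\nu}{\ln\ln\nu}\right)^{\min\{d,\,n-1\}}\ln\ln\frac1\varepsilon\right) \tag{1.3}$$

exact evaluations to approximate $\bar x$ within $\varepsilon$. The constants depend only on $n$ and $p$. Thus the cost of degeneracy in fixed dimension is only polylogarithmic in $\nu$, and the order of criticality gives the exponent. On the other hand, already for $n=2$ and $d=1$, no order of convergence greater than 1 can be guaranteed independently of $\nu$.

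The closest earlier results are the following. In one variable, Schröder's method [17] converges quadratically to roots of any multiplicity, and Brent, Winograd, and Wolfe [3] determined the maximal order at simple roots. Stabilized SQP converges superlinearly near noncritical multipliers [9]. These results correspond to the exponent 0 in (1.3).

For singular equations, superlinear methods are available under restrictions on the singularity; see [12, 14], and [6, 11] for corank one. Deflation [13, 15] handles arbitrary isolated roots of polynomial systems. However, it uses derivatives of order about $\nu$ already for $x^\nu=0$, so a finite-difference version has a cost per step growing at least linearly in $\nu$. For unconstrained minimization of functions uniformly convex of degree $\nu$, tensor methods have order $p/(\nu-1)$ provided $p>\nu-1$ [5, 18]. We are not aware of an earlier polylogarithmic bound for arbitrary order of criticality, or of a matching lower bound.

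The mechanism behind (1.3) can be seen in the plane. Suppose that the solution lies on an unknown curve, and that its position along the curve is determined by a term of order $\nu$. This term can be detected only very close to the curve, and getting there takes about $\ln\nu$ evaluations. A comparable number of further evaluations multiplies the number of correct digits by a power of $\ln\nu$. The curve must then be located again near the new point. Each additional critical direction adds one more level of such nested searches.

Some ingredients of the proof are classical. The coordinates in Section 3.1 are inspired by maximal contact and weighted centers in resolution of singularities [1], and are related to the triangular systems in [13]. Sums of zeros are recovered from a logarithmic derivative, as in [4], but here by extrapolation at a real point. The lower bound uses a resisting oracle [16], with perturbations vanishing at previous evaluation points as in [3].

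We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $l_1$ and $l_\infty$ norms. The notation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

Section 2 defines the problems and methods under consideration and collects three auxiliary facts. Section 3 constructs the accelerated method, proves the lower bound, and states the main result. Section 4 discusses its limitations.

## 2 Preliminaries

Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. The *order of criticality* of a Lagrange multiplier $\lambda$ associated with $\bar x$ is the dimension of

$$Q(\bar x,\lambda)=\left\{\xi\in\ker h'(\bar x)\ \middle|\ \frac{\partial^2L}{\partial x^2}(\bar x,\lambda)\xi\in\operatorname{im}(h'(\bar x))^\top\right\}.$$

Order 0 means that $\lambda$ is noncritical. Let $\operatorname{crit}(\bar x)$ be the least order of criticality among all multipliers. If there are no multipliers, set $\operatorname{crit}(\bar x)=\dim\ker h'(\bar x)$.

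Fix $n\ge1$ and $l\ge0$, and let $B=[-1,1]^n$. For integers $0\le d\le n$ and $\nu\ge3$, the class $\mathcal P(d,\nu)$ consists of the problems (1.1) with $C^\infty$ data near $B$ for which there is $\bar x\in\operatorname{int}B$ such that

- $h(\bar x)=0$;
- (1.2) holds for all $x\in B$, with some $\gamma>0$;
- $\operatorname{crit}(\bar x)\le d$.

For $d=n$, the last requirement is void. The classes increase with $d$ and $\nu$.

A *$p$-method* selects points $x^1,x^2,\ldots\in B$. One *evaluation* supplies all derivatives of $f$ and $h$ of orders $0,\ldots,p$ at one such point. After $k$ evaluations, the method outputs an approximation $\widehat x^k$ of $\bar x$. Both $\widehat x^k$ and $x^{k+1}$ may be arbitrary deterministic functions of all the information received. The method may depend on $n$, $l$, $d$, and $\nu$.

In this section and in Section 3.1 we work under the following assumption. Analyticity will be removed in Proposition 3.1.

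**(A)** The data are real-analytic near $\bar x$, $h(\bar x)=0$, (1.2) holds near $\bar x$, and $\operatorname{crit}(\bar x)\le d$.

**Lemma 2.1** *Assume (A). Let $I$ index a maximal linearly independent set of constraint gradients at $\bar x$, and let $P(x)$ be the orthogonal projector onto $\ker h_I'(x)$.*

*Then there is a function $F$, either zero or of the form $f+\sum_{j\notin I}\mu_jh_j$ with rational $\mu_j$, such that the mapping $\Psi(x)=(h_I(x),P(x)F'(x))$ satisfies $\Psi(\bar x)=0$ and $\operatorname{rank}\Psi'(\bar x)\ge n-d$.*

**Proof.** If there are no multipliers, take $F=0$.

Otherwise, the multipliers form an affine set parametrized by their components $\mu_j$, $j\notin I$. The number $\dim Q(\bar x,\lambda)$ is the nullity of the Hessian form on $\ker h'(\bar x)$, so it is upper semicontinuous in $\lambda$. Hence there is a multiplier $\lambda$ with rational $\mu_j$ and $\dim Q(\bar x,\lambda)\le d$.

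For the corresponding $F$ we have $\Psi(\bar x)=0$, and

$$P(x)F'(x)=P(x)\frac{\partial L}{\partial x}(x,\lambda).$$

The derivative of this mapping at $\bar x$ is $P(\bar x)\frac{\partial^2L}{\partial x^2}(\bar x,\lambda)$. Therefore $\ker\Psi'(\bar x)=Q(\bar x,\lambda)$. ∎

**Lemma 2.2** *Assume (A), and let $W$ be an analytic submanifold of positive dimension passing through $\bar x$. Then one of the functions $f-f(\bar x)$ and $\|h\|^2$, restricted to $W$, has order of vanishing at $\bar x$ between $2$ and $2\nu$.*

**Proof.** The order of $\|h\|^2$ is at least 2. If it exceeds $2\nu$, then (1.2) gives $f(x)-f(\bar x)\ge\gamma\|x-\bar x\|^\nu$ on $W$ near $\bar x$. The order of $f-f(\bar x)$ is then between 2 and $\nu$. ∎

**Lemma 2.3** *Let $g$ be smooth near $\bar x$, and let $q\ge1$. Suppose that its values on the grid $x+\tau\{0,\ldots,q\}^n$ are known with errors $O(\tau^{q+1})$. Then all derivatives of $g$ at $x$ of order at most $q$ can be computed with error $O(\tau)$ as $\tau\to0$, uniformly for $x$ near $\bar x$.*

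**Proof.** Tensor-product interpolation reproduces the Taylor polynomial of degree $q$ at $x$. The remainder and the errors are $O(\tau^{q+1})$ on the grid. They contribute $O(\tau^{q+1-k})$ to the derivatives of order $k$ of the interpolant. ∎

If positive weights $w_j$ are assigned to variables $X_j$, the *weighted order* of a convergent power series $g$ is the least weight of its monomials. The terms of that weight make up its *initial form*. If the weighted order is $\alpha$, then for complex $X_j=O(r^{w_j})$ we have

$$g=O(r^\alpha),\qquad \frac{\partial g}{\partial X_j}=O(r^{\alpha-w_j})\qquad\text{as } r\to0+. \tag{2.1}$$

## 3 The best possible order of convergence

Sections 3.1 and 3.2 construct a fast local iteration, and Section 3.3 globalizes it. Section 3.4 is independent of these and proves the lower bound. The two are combined in Section 3.5.

### 3.1 Adapted coordinates

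After a linear change of variables, we write $x=(x_0,x_1,\ldots,x_d)$, where $x_0\in\mathbb R^{n-d}$ and $x_1,\ldots,x_d$ are scalars. If $d=n$, everything with index 0 is omitted. Put $x_{>j}=(x_{j+1},\ldots,x_d)$.

We will construct analytic coordinates vanishing at $\bar x$, of the form

$$X_j=x_j-\varphi_j(x_{>j}),\qquad j=0,\ldots,d, \tag{3.1}$$

where $\varphi_d$ is the constant $\bar x_d$. All components of $X_0$ will have the same weight.

For each $i=1,\ldots,d$, we will also choose a function $g_i\in\{f-f(\bar x),\|h\|^2\}$, and, for $j<i$, positive integers $w_{ij}$ and rational $\beta_{ij}$ (a vector if $j=0$). For $y=(y_i,\ldots,y_d)$ near $\bar y=(\bar x_i,\ldots,\bar x_d)$ and a small scalar $z$, let $\Gamma_i(y,z)$ be the point defined by

$$x_{>i}=y_{>i},\qquad x_i=y_i+z,\qquad x_j=\varphi_j(x_{>j})+\beta_{ij}z^{w_{ij}}\quad(j=i-1,\ldots,0). \tag{3.2}$$

Set $H_i=g_i\circ\Gamma_i$.

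**Lemma 3.1** *Assume (A). One can choose a rational linear change of variables, the objects above, and integers $t_i\in[1,2\nu]$ and $\alpha_i\in[2,(2\nu+1)^n]$, $i=1,\ldots,d$, so that the following hold with $v_j=t_{j+1}\cdots t_d$ (in particular, $v_d=1$).*

*(a) For $j<i$, it holds that $v_j/v_i\le w_{ij}\le2^nv_j/v_i$.*

*(b) Set $w_{ij}=v_j/v_i$ for $j\ge i$. With the weights $w_{i0},\ldots,w_{id}$ on the coordinates (3.1), the weighted order of $g_i$ is $\alpha_i$.*

*(c) The function $H_i(\bar y,\cdot)$ has a zero of order exactly $\alpha_i$ at $0$.*

*(d) For $i\ge1$, let $E_i(y)$ be the sum of the $\alpha_i-1$ complex zeros of $\partial_zH_i(y,\cdot)$ near $0$. Let $E_0$ consist of $n-d$ suitable components of $\Psi$. Then for every $i$, the mapping $E_i$ is analytic, $\partial E_i/\partial y_i$ is nonsingular at $\bar y$, and $E_i(\varphi_i(y_{>i}),y_{>i})=0$.*

**Proof.** By Lemma 2.1, we can select $E_0$ and order the variables so that $\partial E_0/\partial x_0$ is nonsingular at $\bar x$. Define $\varphi_0$ by the implicit function theorem.

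We proceed in stages $i=1,\ldots,d$. At the beginning of stage $i$, the local coordinates are $X_0,\ldots,X_{i-1}$ and $y-\bar y$, where $y=(x_i,\ldots,x_d)$. For $j<i$, put $s_j=t_{j+1}\cdots t_{i-1}$. For $1\le k<i$, put

$$a^k_j=s_kw_{kj}\quad(j<k),\qquad a^k_j=s_j\quad(k\le j<i).$$

Let $o_k(t)$ be the weighted order of $g_k$ when $X_j$ has weight $ta^k_j$ and the components of $y-\bar y$ have weight 1. The induction hypothesis is that, for $1\le k<i$,

$$s_j\le a^k_j\le2^{i-1}s_j,\qquad 2\le\alpha_k\le(2\nu+1)^k,\qquad o_k(1)=s_k\alpha_k, \tag{3.3}$$

and that the order $o_k(1)$ is attained by a monomial not involving $y-\bar y$.

*Choice of the weights.* Let $t_i$ be the largest integer $t\in[1,2\nu]$ such that $o_k(t)=ts_k\alpha_k$ for all $1\le k<i$.

If $t_i<2\nu$, then $o_k(t_i+1)<(t_i+1)s_k\alpha_k$ for some $k$. Set

$$g_i=g_k,\qquad w_{ij}=(t_i+1)a^k_j,\qquad\alpha_i=o_k(t_i+1).$$

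Monomials not involving $y-\bar y$ have weight at least $(t_i+1)s_k\alpha_k$, so none of them belongs to the initial form.

If $t_i=2\nu$, choose $g_i$ by Lemma 2.2 for $W=\{X_0=0,\ldots,X_{i-1}=0\}$. Let $\alpha_i$ be its order on $W$, and set $w_{ij}=(2\nu+1)s_j$. Since these weights exceed $\alpha_i$, the initial form is a form of degree $\alpha_i$ in $y-\bar y$.

In both cases, $2\le\alpha_i\le(2\nu+1)^i$ and $t_is_j\le w_{ij}\le2^it_is_j$. Moreover, every monomial of the initial form $G$ of $g_i$, for the weights $w_{ij}$ on $X_j$ and 1 on $y-\bar y$, involves $y-\bar y$.

*Choice of the curve.* By the last property, both $G(\beta,e)$ and $\langle\partial_eG(\beta,e),e\rangle$ are nonzero polynomials in $(\beta,e)$. Take a rational point at which their values $G_0$ and $G_1$ are nonzero. This defines the $\beta_{ij}$. Since $e\ne0$, a rational linear change of $y$ makes $e$ the direction of the $x_i$-axis. This change does not affect the properties obtained at earlier stages.

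As the weights are integers, we have, with $\alpha=\alpha_i$,

$$H_i(\bar y,z)=G_0z^\alpha+O(z^{\alpha+1}),\qquad\frac{\partial H_i}{\partial y_i}(\bar y,z)=G_1z^{\alpha-1}+O(z^\alpha).$$

This gives (c). By the Weierstrass preparation theorem,

$$\partial_zH_i(y,z)=U(y,z)\left(z^{\alpha-1}-E_i(y)z^{\alpha-2}+\cdots\right), \tag{3.4}$$

where $U$ is analytic, $U(\bar y,0)\ne0$, and the nonleading coefficients of the polynomial are real-analytic and vanish at $\bar y$. Take the logarithmic derivative of (3.4) with respect to $y_i$ at $\bar y$, and compare the residues at $z=0$. This yields

$$\frac{\partial E_i}{\partial y_i}(\bar y)=-\frac{(\alpha-1)G_1}{\alpha G_0}\ne0.$$

Defining $\varphi_i$ by the equation $E_i=0$, we obtain (d).

*The induction step.* Replacing $x_i-\bar x_i$ by $X_i$ is an analytic change of coordinates among the variables of weight 1. It preserves weighted orders, and it is the identity on the slice $x_{>i}=\bar x_{>i}$.

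Hence each $g_k$, $k<i$, has order $t_is_k\alpha_k$ for its new weights, attained by the same monomial as before. The order $\alpha_i$ of $g_i$ is attained by a monomial not involving $x_{>i}-\bar x_{>i}$, because $G_0\ne0$. Thus the induction hypothesis holds for $i+1$.

After stage $d$ we have $s_j=v_j$ and $a^k_j=v_kw_{kj}$, so (3.3) gives (a) and (b). ∎

We call a *plan* the list consisting of the linear change of variables, the description of $E_0$ (the set $I$, the form of $F$, and the selected components), the choices of $g_i$, and the numbers $t_i$, $\alpha_i$, $w_{ij}$, $\beta_{ij}$. Any list of this form obeying the bounds on $t_i$, $\alpha_i$, and $w_{ij}$ in Lemma 3.1 will also be called a plan. One supplied by the lemma is called *correct*. The set of plans is countable and does not depend on the problem. The functions $\varphi_j$ are not part of a plan, and have to be computed.

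### 3.2 The local acceleration procedure

Assume that $\nu\ge16$, and set

$$u=\ln\nu,\qquad J_*=\lceil u^{1/n}\rceil,\qquad d^*=\min\{d,n-1\}.$$

Let $b$ be the lowest index present: $b=0$ if $d<n$, and $b=1$ if $d=n$. Then $d-b=d^*$.

A triple $(\widehat x,y,\varepsilon)$ with real $y=(y_i,\ldots,y_d)$ is *admissible at level $i$* if

$$\|\widehat x-\bar x\|\le\varepsilon,\qquad\|X_j(y)\|\le\varepsilon^{v_j}\quad(j\ge i).$$

The distance from $\widehat x$ to $\bar x$ is measured in the original variables. Below, constants in error estimates may depend on the problem, the plan, and $J$, but not on the admissible triple. Constants in evaluation counts depend only on $n$.

**Lemma 3.2** *Assume (A), and let a correct plan be given. For $b\le i\le d$ and any integer $J\ge2$, there is a procedure $\mathcal A_i(J)$ with the following property. Given a triple admissible at level $i$ with $\varepsilon$ small enough, it uses values of $f$ and $h$ to compute a polynomial $\pi$ such that all derivatives of $\pi-\varphi_i$ at $y_{>i}$ of orders $0,\ldots,J$ are $O(\varepsilon^{Jv_i})$.*

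*The number of evaluations satisfies*

$$C_b(J)=O(J^n),\qquad C_i(J)=O\left(J^n+\frac{u^{i-b}}{(\ln u)^{i-b-1}}\right)\quad(i>b). \tag{3.5}$$

**Proof.** We use induction on $i$. Put $\rho=\varepsilon^{v_i}$.

*Step 1: reduction to $E_i$.* It suffices to compute the derivatives of $E_i$ at $y$ of orders $0,\ldots,2J$ with error $O(\rho^J)$.

Indeed, let $\widetilde E$ be the polynomial of degree at most $2J$ having the computed derivatives. On the ball of radius $2\rho$ around $y$, the derivatives of $\widetilde E-E_i$ of order at most $J$ are $O(\rho^J)$. By Lemma 3.1(d), and since $J\ge2$, the mapping $\widetilde E(\cdot,y_{>i})$ has exactly one zero within $2\rho$ of $y_i$. This zero equals $\varphi_i(y_{>i})+O(\rho^J)$.

Let $\pi$ be the Taylor polynomial of degree $J$ of the implicit function defined by $\widetilde E=0$ there. The formulas of implicit differentiation give the required estimates.

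For $i=0$, the derivatives of $E_0$ of order at most $2J$ are smooth functions of those of $f$ and $h$ of order at most $2J+1$. They are therefore supplied by Lemma 2.3 with $\tau=\rho^J$.

From now on, let $i\ge1$, and set

$$r=\sqrt\rho,\qquad M=6J,\qquad q=14J+2.$$

We drop the index $i$ from $g_i$, $H_i$, $E_i$, $\alpha_i$, $w_{ij}$, and $\beta_{ij}$.

*Step 2: approaching the point $\Gamma_i(y,r)$.* Set $\widetilde x_i=y_i+r$ and $\widetilde x_{>i}=y_{>i}$. We determine $\widetilde x_j$ for $j=i-1,\ldots,b$, maintaining the estimates

$$X_k(\widetilde x)=O(r^{w_k})=O(\varepsilon^{v_k/2})\qquad(k>j). \tag{3.6}$$

They hold for $k\ge i$ by admissibility.

Start with $y'=(\widehat x_j,\widetilde x_{>j})$ and $\varepsilon'=\varepsilon^{1/(4v_j)}$. By (3.6), $\widetilde x_{>j}-\bar x_{>j}=O(\varepsilon^{1/2})$, and hence $X_j(y')=O(\varepsilon^{1/2})$. Also by (3.6), $|X_k(y')|\le(\varepsilon')^{v_k}$ for $k>j$ whenever $\varepsilon'\ge\varepsilon^{1/4}$ and $\varepsilon$ is small. Thus $(\widehat x,y',\varepsilon')$ is admissible at level $j$.

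Let $J_b=2$, and $J_j=J_*$ for $j>b$. Repeat the following $\lceil\ln v_j/\ln J_j\rceil$ times:

- call $\mathcal A_j(J_j+1)$ on the current triple;
- replace $y'_j$ by the value of the returned polynomial at $\widetilde x_{>j}$;
- replace $\varepsilon'$ by $\max\{(\varepsilon')^{J_j},\varepsilon^{1/4}\}$.

Each repetition preserves admissibility, and at the end $\varepsilon'=\varepsilon^{1/4}$.

Now call $\mathcal A_j(2^{n+4}J)$, and denote the result by $\pi_j$. Its error is of order $r^{2^{n+3}Jv_j/v_i}$, which is at most $r^{w_j+M}$ by Lemma 3.1(a). Hence the derivatives of $\pi_j-\varphi_j$ at $\widetilde x_{>j}$ of order at most $q$ are $O(r^{w_j+M})$. Setting

$$\widetilde x_j=\pi_j(\widetilde x_{>j})+\beta_jr^{w_j}$$

gives (3.6) for $k=j$.

*Step 3: approximating $H$.* Let $\widetilde\Gamma$ be the polynomial mapping obtained from (3.2) by replacing each $\varphi_j$ with $\pi_j$. Then $\widetilde\Gamma(y,r)=\widetilde x$. By the chain rule,

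$$X_j\circ\widetilde\Gamma=\beta_jz^{w_j}+e_j\qquad(j<i),$$

where the derivatives of $e_j$ at $(y,r)$ of order at most $q$ are $O(r^{w_j+M})$.

Apply Lemma 2.3 at $\widetilde x$ with $\tau=r^{\alpha+M}$. This gives a polynomial $\widetilde g$ whose derivatives of orders $1,\ldots,q$ at $\widetilde x$ differ from those of $g$ by $O(r^{\alpha+M})$. The unknown constant $f(\bar x)$ is not needed for this. We can now compute the derivatives of $\widetilde g\circ\widetilde\Gamma$ at $(y,r)$ of orders $1,\ldots,q$.

These are also the derivatives at $(y,r)$ of the function

$$\widetilde H(\eta,z)=g\left((\beta_jz^{w_j}+\bar e_j(\eta,z))_{j<i},\ X_i(\eta)+z,\ X_{>i}(\eta)\right)+\bar e(\eta,z).$$

Here $g$ is written in the coordinates (3.1), and $\bar e_j$ is the Taylor polynomial of $e_j$ of degree $q$ at $(y,r)$. Similarly, $\bar e$ is the Taylor polynomial of $(\widetilde g-g)\circ\widetilde\Gamma$, with its constant term omitted.

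Consider complex $\eta$ and $z$ with

$$\|\eta-y\|_\infty\le\rho,\qquad|z-r|\le r/2. \tag{3.7}$$

For $j\ge i$ we have $w_j\le1$, so admissibility gives $X_j(\eta)=O(\rho^{w_j})$. Thus every argument of $g$ above is $O(r^{w_j})$. By Lemma 3.1(b) and (2.1),

$$\widetilde H-H=O(r^{\alpha+M})\qquad\text{on (3.7)}. \tag{3.8}$$

*Step 4: extrapolation.* For $\eta$ as in (3.7) and $|z|\le\rho$, (2.1) gives $H(\eta,z)=O(\rho^\alpha)$. By Cauchy's estimates, the coefficient of $z^k$ in $H(\eta,\cdot)$ is $O(\rho^{\alpha-k})$ for $k<\alpha$. By Lemma 3.1(c), the coefficient of $z^\alpha$ stays away from zero. The remaining terms are $O(z^{\alpha+1})$.

Rouché's theorem on a circle $|z|=C\rho$, with $C$ large, now shows that the zeros $z_1,\ldots,z_{\alpha-1}$ of the polynomial in (3.4), taken at $\eta$, are $O(\rho)$. Consequently, $|\partial_zH|\asymp r^{\alpha-1}$ on (3.7), and

$$\Lambda:=\frac{z\,\partial_z^2H}{\partial_zH}=\sum_{s=1}^{\alpha-1}\frac z{z-z_s}+\frac{z\,\partial_zU}U=\sum_{k\in\mathbb Z}c_k(\eta)z^k.$$

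In this Laurent series, $c_{-1}=E(\eta)$. For $k\ge1$ and a suitable $C$, we have $|c_{-k}|\le\alpha(C\rho)^k$ and $|c_k|\le C^k$.

Let $\chi$ be the polynomial of degree $2M$ that equals 1 at $-1$ and vanishes at all other integers in $[-M,M]$. The operator $\chi(z\partial_z)$ multiplies $z^k$ by $\chi(k)$. Since $\rho/r=r$, it follows that

$$r\,[\chi(z\partial_z)\Lambda](\eta,r)=E(\eta)+O(r^M).$$

Define $\widetilde\Lambda$ in the same way from $\widetilde H$. By (3.8) and Cauchy's estimates, $\widetilde\Lambda-\Lambda=O(r^M)$ for $|z-r|\le r/4$. Applying these estimates again, we obtain

$$\widehat E(\eta):=r\,[\chi(z\partial_z)\widetilde\Lambda](\eta,r)=E(\eta)+O(\rho^{3J})\qquad(\|\eta-y\|_\infty\le\rho).$$

Therefore, the derivatives of $\widehat E-E$ at $y$ of order at most $2J$ are $O(\rho^J)$. These derivatives of $\widehat E$ depend only on $r$ and the derivatives of $\widetilde H$ at $(y,r)$ of orders $1,\ldots,2J+2M+2=q$. Those were computed in Step 3, so the requirement of Step 1 is met.

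*Step 5: the number of evaluations.* The construction gives

$$C_i(J)\le(14J+3)^n+\sum_{j=b}^{i-1}\left(\left\lceil\frac{\ln v_j}{\ln J_j}\right\rceil C_j(J_j+1)+C_j(2^{n+4}J)\right).$$

Here $\ln v_j\le n\ln(2\nu)=O(u)$. Thus the repeated calls at level $b$ cost $O(u)$ in total. At each level $j>b$ there are $O(u/\ln u)$ repeated calls, and $J_*^n=O(u)$. Induction on $i$ yields (3.5). ∎

**Proposition 3.1** *Let $\nu\ge16$. There exist integers $J\ge2$ and $T\ge1$, depending only on $n$, $d$, and $\nu$, such that*

$$\frac{\ln J}T\ge c(n)\left(\frac{\ln u}u\right)^{d^*}\qquad\text{with } c(n)>0, \tag{3.9}$$

*and the following holds. Each plan defines a cycle that takes $(\widehat x,\varepsilon)$ and, within $T$ evaluations of $(f,h)$, either fails or returns a point $x^+$. For every problem in $\mathcal P(d,\nu)$ there is a plan whose cycle, for all small $\varepsilon>0$ and all $\widehat x$ with $\|\widehat x-\bar x\|\le\varepsilon$, returns a point satisfying*

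$$\|x^+-\bar x\|\le\varepsilon^J.$$

**Proof.** Take $J=J_*$ if $d^*\ge1$, and $J=2$ otherwise. For $j=d,\ldots,b$, call $\mathcal A_j(2J+2)$ on the triple

$$\left(\widehat x,\ (\widehat x_j,x^+_{>j}),\ \varepsilon^{1/(2v_j)}\right),$$

and let $x^+_j$ be the value of the returned polynomial at $x^+_{>j}$. Declare failure if an operation is undefined or an evaluation point lies outside $B$. The count (3.5) holds for any plan, and it gives (3.9).

Suppose first that (A) holds and the plan is correct. Inductively, the coordinates $X_k$, $k\ge j$, of the point supplied at level $j$ are $O(\varepsilon)$. Since $v_k\le v_j$, the triple is admissible. Lemma 3.2 then gives $X_j(x^+)=O(\varepsilon^{J+1})$. Thus $x^+-\bar x=O(\varepsilon^{J+1})$, which proves the claim in this case.

Now let the data be merely $C^\infty$. Their Taylor polynomials at $\bar x$ of any degree $N\ge\nu$ satisfy (A). Take a plan that is correct for these polynomials.

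The data enter the procedures only through Lemma 2.3. In a call with parameter $\varepsilon'$, this lemma is applied at distance $O((\varepsilon')^{1/2})$ from $\bar x$, with mesh $\tau=(\varepsilon')^A$. By the bounds in Lemma 3.1, all exponents $A$ and orders $q$ occurring in a cycle are bounded in terms of $n$ and $\nu$, independently of $N$.

We may therefore choose $N\ge2A(q+1)$ for all of them. The true values then differ from those of the Taylor polynomials by $O(\tau^{q+1})$, which Lemma 2.3 allows. Hence all the estimates remain valid. ∎

### 3.3 Globalization

It remains to find a suitable plan and a starting point. We do this with a slowly convergent safeguarding sequence.

For $j=1,2,\ldots$, let $z^j$ minimize the penalty function $f+\sqrt j\,\|h\|_1$ on the grid $B\cap j^{-1}\mathbb Z^n$. Comparing with the grid point nearest to $\bar x$, and using boundedness of $f$ on $B$, we get

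$$\max\{f(z^j)-f(\bar x),\ \|h(z^j)\|\}=O(j^{-1/2}).$$

By (1.2), for all $j$ large enough,

$$\|z^j-\bar x\|\le\eta_j:=\tfrac12j^{-1/(4\nu)}. \tag{3.10}$$

**Algorithm 3.1** Fix a sequence of plans in which every plan occurs infinitely often. Compute $z^1$. From then on, use every second evaluation to compute $z^2,z^3,\ldots$, and use the others for the following steps. Throughout, $z^j$ denotes the latest available safeguarding point.

1. Take the next plan, and set $\widehat x=z^j$ and $\varepsilon=\eta_j$.
2. Execute the cycle of Proposition 3.1, adding dummy evaluations so that exactly $T$ are used. If the cycle fails, go to Step 1.
3. If $\|x^+-\widehat x\|>2\varepsilon$ or $\|x^+-z^j\|>\varepsilon^J+\eta_j$, go to Step 1.
4. Replace $\widehat x$ by $x^+$ and $\varepsilon$ by $\varepsilon^J$, and go to Step 2.

The output $\widehat x^k$ is the value of $\widehat x$ after $k$ evaluations in total (zero before $z^1$ is available).

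**Proposition 3.2** *Let $\nu\ge16$. For every problem in $\mathcal P(d,\nu)$ there is $c>0$ such that Algorithm 3.1 satisfies*

$$\|\widehat x^k-\bar x\|\le\exp\left(-cJ^{k/(2T)}\right)$$

*for all $k$ large enough.*

**Proof.** Suppose that Step 1 is visited infinitely often. Then the plan supplied by Proposition 3.1 is selected with arbitrarily large $j$. For large $j$, (3.10) and that proposition show that $\|\widehat x-\bar x\|\le\varepsilon$ is maintained, no cycle fails, and Step 3 never causes a restart. This is a contradiction.

Consider the points and tolerances generated after the last visit to Step 1, whatever plan is then in use. The tolerances satisfy $\varepsilon_s\le2^{-J^s}$ and $\varepsilon_{s+1}\le\varepsilon_s/2$. By the first test in Step 3, the points converge, and the $s$-th of them is within $4\varepsilon_s$ of the limit. By the second test and (3.10), the limit is $\bar x$. Finally, $s\ge k/(2T)-O(1)$ after $k$ evaluations. ∎

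Only (3.10) was used about the safeguarding sequence. The grid search can therefore be replaced by linesearch SQP whenever the latter converges linearly to $\bar x$, as in [8, Theorem 3.1].

### 3.4 Limits of acceleration

Let $m=d^*+1$. We construct a difficult equation $\Phi(x)=0$ in $m$ variables while a method is running. Until Proposition 3.3, $B$ stands for $[-1,1]^m$, and distances are taken in the $l_\infty$ norm. Let $|\cdot|_\Omega$ be the supremum norm on $\Omega=\{x\in\mathbb C^m:\|x\|_\infty\le2\}$.

Given positive integers $R_1,\ldots,R_{m-1}$, define $a=3(p+1)$, $T_0=N_1=1$, and

$$K_i=4aT_{i-1}+2,\quad T_i=R_iT_{i-1},\quad M_i=2K_i^{R_i}N_i,\quad N_{i+1}=5a^2T_i^2M_i, \tag{3.11}$$

where $K_i$ is defined for $1\le i\le m$, and the other formulas apply for $1\le i<m$.

A *model* consists of real polynomials $X_i$ and $b_{ij}$, where $1\le i\le m$ and $j<i$. It determines $\Phi$ recursively by

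$$\Phi_i=X_i^{N_i}+\sum_{j<i}b_{ij}\Phi_j. \tag{3.12}$$

The initial model has $X_i=x_i$ and $b_{ij}=0$. The distance between two models is the largest $|\cdot|_\Omega$-distance between their corresponding entries.

All our models stay within $1/(4m)$ of the initial one. By Cauchy's estimates, $X-\mathrm{id}$ is then $\frac14$-Lipschitz on $B$. By the contraction principle, $X$ has a unique zero $\bar x$ in $B$, and $\|\bar x\|_\infty\le1/4$. Moreover, each $X_i$ is 2-Lipschitz on $B$, and

$$\|X(x)\|_\infty\ge\tfrac12\|x-\bar x\|_\infty,\qquad|X_i(x)|^{N_i}\le2\max_{j\le i}|\Phi_j(x)|\qquad(x\in B). \tag{3.13}$$

A query $\zeta\in B$ is answered with the derivatives of the current $\Phi$ at $\zeta$ of orders $0,\ldots,p$. A change of the model is *legal* if it preserves all answers already given. It may be made after receiving a query and before answering it.

For a finite list $Z$ of points of $B$, set

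$$\Pi_Z(x)=\prod_{\zeta\in Z}\left(\frac1{9m}\sum_{k=1}^m(x_k-\zeta_k)^2\right)^{p+1}.$$

This polynomial vanishes to order at least $p+1$ on $Z$, and $|\Pi_Z|_\Omega\le1$. In particular, it is $m$-Lipschitz on $B$. For $x\in B$ and $0<\delta\le1/(144m)$,

$$\text{the factor of }\Pi_Z(x)\text{ corresponding to }\zeta\text{ is at least }\delta^a\text{ if }\|x-\zeta\|_\infty\ge\delta/4. \tag{3.14}$$

**Lemma 3.3** *Let $1\le i\le m$, and let $\varepsilon>0$ be small enough, depending only on $m$, $p$, and the integers in (3.11). Suppose that the current model is within $1/(4m)-\varepsilon$ of the initial one. Let $Z$ be the list of answered queries, and let $D\subset B$ be a nonempty set on which $\Pi_Z\ge\varepsilon$. Set*

$$\delta_r=\varepsilon^{2K_i^r},\qquad Y(x)=\max\{|X_i(x)|,\operatorname{dist}(x,D)\},$$

*where $X_i$ always refers to the current model.*

*Then the subsequent queries can be answered in phases $r=0,1,\ldots$, of $T_{i-1}$ queries each, so that the following hold.*

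*(a) All changes are legal, have total size at most $\varepsilon$, and affect only $X_j$ and $b_{jk}$ with $j\le i$.*

*(b) Every query $\zeta$ of phase $r$ satisfies $Y(\zeta)\ge2\delta_{r+1}$ at the end of that phase and of each later one.*

*(c) If $i<m$, then every query $\zeta\in D$ among the first $T_i$ satisfies $\max_{j\le i}|\Phi_j(\zeta)|\ge\varepsilon^{M_i}$.*

**Proof.** Assertion (c) follows from (b) and (3.13) after $R_i$ phases, since $\delta_{R_i}^{N_i}=\varepsilon^{M_i}$.

We prove (a) and (b) by induction on $i$, and for fixed $i$ by induction on $r$. Write $T=T_{i-1}$ and $\delta=\delta_r$. The changes in phase $r$ will have total size at most $2\delta$. Since $\sum_r2\delta_r\le4\varepsilon^2\le\varepsilon$, this gives the bound in (a), and leaves the margin needed to apply the lemma at level $i-1$.

*Receiving the queries.* Let $Z_r$ be the list of all queries answered before phase $r$, including $Z$, and let

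$$D_r=\{x\in B:Y(x)\le\delta\}.$$

On $D_r$ we have $\Pi_Z\ge\varepsilon-m\delta\ge\delta$. Since $Y$ is 2-Lipschitz, each query of a phase $s<r$ is at distance at least $\delta_{s+1}/2$ from $D_r$. Using (3.14) and the inequality $\delta_1\cdots\delta_r\ge\delta^2$, we obtain

$$\Pi_{Z_r}\ge\delta(\delta_1\cdots\delta_r)^{aT}\ge\delta^{3aT}\qquad\text{on } D_r. \tag{3.15}$$

If $i=1$, receive the single query of this phase, but do not answer it yet.

If $i>1$, answer the $T$ queries using $R_{i-1}$ phases at level $i-1$, with $Z_r$, $D_r$, and $\delta^{3aT}$ in place of $Z$, $D$, and $\varepsilon$. If $D_r$ is empty, simply answer them. In either case $X_i$ is unchanged, and the changes have total size at most $\delta$.

Let $Z'$ be the list of new queries lying in $D_r$, and $Z''$ the list of the other new queries. If $Z'$ is empty, (b) already holds, and the phase is completed without further changes. Assume that $Z'$ is nonempty.

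*Moving the hypersurface $X_i=0$.* We replace $X_i$ by $X_i-S$, where

$$S=\sigma\,\Pi_{Z_r}\Pi_{Z''},\qquad\sigma\in[0,\delta/4].$$

A query $\zeta\in Z'$ with $Y(\zeta)\le\delta/2$ is at distance at least $\delta/4$ from $Z''$. By (3.14) and (3.15), $\Pi_{Z_r}(\zeta)\Pi_{Z''}(\zeta)\ge\delta^{4aT}$. Since $\delta_{r+1}=\delta^{4aT+2}$, the values of $\sigma$ for which

$$|X_i(\zeta)-S(\zeta)|<2\delta_{r+1}$$

form an interval of length at most $4\delta^2$. For small $\varepsilon$ we have $4T\delta^2<\delta/4$, so we can choose $\sigma$ outside all these intervals.

Every other query of this phase has $Y>\delta/2$ before the change, and hence $Y\ge\delta/4\ge2\delta_{r+1}$ after it. At earlier queries $S$ vanishes. This proves (b).

If $i=1$, then $\Phi_1$ changes by $-S$, and the other components change by multiples of $S$. The change is thus legal, and we now answer the pending query.

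*Preserving the answers when $i>1$.* Write $N=N_i$, and let $X_i$ denote the polynomial before the change. The polynomial

$$q(t)=\prod_{\zeta\in Z'}(t-X_i(\zeta))^{p+1}$$

has degree at most $aT$, and its roots have modulus at most $\delta$. Division with remainder in $t$ gives

$$(t-s)^N-t^N=s\,q(t)A_1(t,s)+s\,A_2(t,s),\qquad\deg_tA_2<\deg q.$$

The remainder $sA_2$ is a homogeneous polynomial of degree $N$ in $t$, $s$, and the roots of $q$. Its coefficients depend only on $N$ and $\deg q$. Since $|X_i|_\Omega\le3$ and $|S|_\Omega\le\delta$, it follows that

$$|S\,A_2(X_i,S)|_\Omega\le C\delta^{N-aT}. \tag{3.16}$$

Here and below, $C$ depends only on $m$, $p$, and the integers in (3.11).

By (c) at level $i-1$, for each $\zeta\in Z'$ there is $j(\zeta)<i$ with $|\Phi_{j(\zeta)}(\zeta)|\ge\delta^{3aTM_{i-1}}$. Expanding the product, write

$$V:=\prod_{\zeta\in Z'}\left(1-\frac{\Phi_{j(\zeta)}}{\Phi_{j(\zeta)}(\zeta)}\right)^{p+1}=1+\sum_{j<i}V_j\Phi_j,\qquad|V_j|_\Omega\le C\delta^{-3a^2T^2M_{i-1}}.$$

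Along with the change of $X_i$, add $S\,A_2(X_i,S)V_j$ to $b_{ij}$ for each $j<i$. By (3.16) and the equality $N=5a^2T^2M_{i-1}$, these additions have norm at most $C\delta^2\le\delta$. The combined change thus has size at most $\delta$.

The resulting change of $\Phi_i$ is

$$(X_i-S)^N-X_i^N+S\,A_2(X_i,S)(V-1)=S\left(q(X_i)A_1(X_i,S)+A_2(X_i,S)V\right).$$

The factor $S$ vanishes to order at least $p+1$ on $Z_r$ and $Z''$. Both $q(X_i)$ and $V$ do so on $Z'$. The components $\Phi_j$ with $j<i$ are unchanged. By (3.12), those with $j>i$ change by multiples of the change of $\Phi_i$. Thus all answers are preserved. ∎

**Proposition 3.3** *There is $C=C(n,p)$ with the following property. For all $0\le d\le n$ and $\nu\ge3$, and for every $p$-method, there is a real-analytic problem in $\mathcal P(d,\nu)$ on which*

$$\|\widehat x^k-\bar x\|\ge\exp\left(-\exp\left(Ck\left(\frac{\ln\ln\nu}{\ln\nu}\right)^{d^*}\right)\right)$$

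*for all $k$ large enough.*

**Proof.** Suppose first that $\nu$ is large in terms of $n$ and $p$. With $u=\ln\nu$, choose recursively

$$R_i=\left\lfloor\frac u{2m\ln K_i}\right\rfloor,\qquad1\le i<m.$$

Since $K_1$ does not depend on $\nu$, induction in (3.11) gives

$$T_i\asymp\frac{u^i}{(\ln u)^{i-1}},\qquad\ln K_{i+1}\asymp\ln u\qquad(1\le i<m), \tag{3.17}$$

with constants depending only on $n$ and $p$. Furthermore, $N_i\le N_{i+1}\le10a^2T_i^2\nu^{1/(2m)}N_i$. Thus $N_m$ is at most $\sqrt\nu$ times a polynomial in $u$, and so $2N_m\le\nu$ for large $\nu$.

Extend $\Phi$ to $n$ variables by setting $\Phi_j=x_j$ for $m<j\le n$. Let $f=\|\Phi\|^2$, and let $h$ consist of any $l$ components of $\Phi$, with repetitions allowed. The answers for $\Phi$ determine those for $f$ and $h$.

After the $k$-th evaluation of the method, treat the projection of $\widehat x^k$ onto $[-1,1]^n$ as an additional query, with number $2k$. Apply Lemma 3.3 to the first $m$ coordinates of all these queries. Take $i=m$, $Z=\emptyset$, $D=[-1,1]^m$, and a small $\varepsilon$, and use infinitely many phases.

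The models converge uniformly on $\Omega$. The limiting functions are therefore real-analytic near the box, satisfy (3.13), and reproduce all the answers.

By (3.13), the limiting problem satisfies (1.2) with exponent $2N_m$, and hence with exponent $\nu$. Zero is a Lagrange multiplier. If $\xi\in Q(\bar x,0)$, then

$$2\|\Phi'(\bar x)\xi\|^2=\langle f''(\bar x)\xi,\xi\rangle=0.$$

The gradients of $\Phi_1=X_1$ and of $\Phi_{m+1},\ldots,\Phi_n$ are linearly independent. Hence $\operatorname{crit}(\bar x)\le m-1\le d$, and the problem belongs to $\mathcal P(d,\nu)$.

Since $X_m$ is 2-Lipschitz and vanishes at $\bar x$, Lemma 3.3(b) gives

$$\|\widehat x^k-\bar x\|\ge\varepsilon^{2K_m^{\lceil2k/T_{m-1}\rceil}}\qquad\text{for all } k.$$

If $m>1$, then (3.17) yields $\ln K_m/T_{m-1}\asymp(\ln u/u)^{d^*}$. If $m=1$, this ratio equals $\ln(4a+2)$. The assertion follows for large $\nu$.

For the finitely many remaining $\nu\ge3$, use the construction with $m=1$, which has growth exponent 2 and $\operatorname{crit}(\bar x)=0$, and increase $C$. ∎

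### 3.5 Main result

**Theorem 3.1** *For every $n\ge1$ and $p\ge0$ there exist $c=c(n)>0$ and $C=C(n,p)>0$ such that the following hold for all integers $l\ge0$, $0\le d\le n$, and $\nu\ge3$, with*

$$\kappa=\left(\frac{\ln\ln\nu}{\ln\nu}\right)^{\min\{d,\,n-1\}}.$$

*(a) There is a method using only values of $f$ and $h$ such that, on every problem in $\mathcal P(d,\nu)$,*

$$\|\widehat x^k-\bar x\|\le\exp\left(-e^{c\kappa k}\right)\qquad\text{for all } k\text{ large enough}.$$

*(b) For every $p$-method there is a real-analytic problem in $\mathcal P(d,\nu)$ on which*

$$\|\widehat x^k-\bar x\|\ge\exp\left(-e^{C\kappa k}\right)\qquad\text{for all } k\text{ large enough}.$$

*Consequently, the supremum of the R-orders per evaluation that $p$-methods can guarantee on $\mathcal P(d,\nu)$ lies between $e^{c\kappa}$ and $e^{C\kappa}$.*

**Proof.** For $\nu\ge16$, assertion (a) follows from Proposition 3.2 and (3.9). For smaller $\nu$, use the inclusion $\mathcal P(d,\nu)\subset\mathcal P(d,16)$. Assertion (b) is Proposition 3.3. ∎

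Theorem 3.1 clarifies the role of 2-regularity in [8]. The assumptions there are

$$Q(\bar x,\bar\lambda)=\operatorname{span}\{\bar\xi\},\qquad\operatorname{rank}h'(\bar x)=l-1,\qquad h''(\bar x)[\bar\xi,\bar\xi]\notin\operatorname{im}h'(\bar x), \tag{3.18}$$

with $\|\bar\xi\|=1$. Let $\eta$ span $\ker(h'(\bar x))^\top$. Along the multipliers $\bar\lambda+t\eta$, the simple zero eigenvalue of the Hessian form on $\ker h'(\bar x)$ has derivative $\langle\eta,h''(\bar x)[\bar\xi,\bar\xi]\rangle\ne0$. Hence (3.18) implies $\operatorname{crit}(\bar x)=0$, and the exponent in Theorem 3.1 is zero.

In contrast, take the problems constructed in Proposition 3.3 for large $\nu$, with $n=l=2$, $d=1$, and $h=\Phi$. They satisfy the first two conditions in (3.18) with $\bar\lambda=0$. Thus, once the last condition is dropped, no deterministic method using derivatives of bounded order can guarantee any fixed R-order greater than 1.

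## 4 Concluding remarks

We have determined the optimal R-order of convergence on $\mathcal P(d,\nu)$, up to constant factors in its logarithm. The upper bound on the error covers every order of criticality, as well as problems without Lagrange multipliers. The lower bound applies to any deterministic combination of SQP, stabilization, linesearch, and extrapolation that accesses the problem through derivatives of bounded order.

The result is asymptotic, concerns the primal solution, and counts exact evaluations only. Algorithm 3.1 is not intended for practical use: we give no bound on the time before its fast phase begins, and its finite differences require high precision. We have not determined the dependence of the constants on $n$, or treated randomized methods and nonisolated primal solutions. It is also open whether one method, given neither $d$ nor $\nu$, can attain the optimal order on all these classes simultaneously.

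## References

[1] D. Abramovich, M. Temkin, and J. Włodarczyk. Functorial embedded resolution via weighted blowings up. Algebra Number Theory 18 (2024).

[2] E. Bierstone and P.D. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS 67 (1988), 5–42.

[3] R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. Numer. Math. 20 (1973), 327–341.

[4] L.M. Delves and J.N. Lyness. A numerical method for locating the zeros of an analytic function. Math. Comp. 21 (1967), 543–560.

[5] N. Doikov and Yu. Nesterov. Local convergence of tensor methods. Math. Program. 193 (2022), 315–336.

[6] M. Giusti, G. Lecerf, B. Salvy, and J.-C. Yakoubsohn. On location and approximation of clusters of zeros: case of embedding dimension one. Found. Comput. Math. 7 (2007).

[7] A. Griewank. On solving nonlinear equations with simple singularities or nearly singular solutions. SIAM Rev. 27 (1985), 537–563.

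[8] A.F. Izmailov. Accelerating convergence of a globalized sequential quadratic programming method to critical Lagrange multipliers. Version of May 9, 2021.

[9] A.F. Izmailov and M.V. Solodov. Stabilized SQP revisited. Math. Program. 133 (2012), 93–120.

[10] A.F. Izmailov and M.V. Solodov. Newton-Type Methods for Optimization and Variational Problems. Springer, 2014.

[11] M. Karapetyants, V. Kolmogorov, and J. Zapata. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329, 2026.

[12] C.T. Kelley and R. Suresh. A new acceleration method for Newton's method at singular points. SIAM J. Numer. Anal. 20 (1983), 1001–1009.

[13] G. Lecerf. Quadratic Newton iteration for systems with multiplicity. Found. Comput. Math. 2 (2002), 247–293.

[14] K. Lee, N. Li, and L. Zhi. Two-step Newton's method for deflation-one singular zeros of analytic systems. arXiv:2305.10803, 2023.

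[15] A. Leykin, J. Verschelde, and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. Theoret. Comput. Sci. 359 (2006), 111–122.

[16] A.S. Nemirovsky and D.B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[17] E. Schröder. Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen. Math. Ann. 2 (1870), 317–365.

[18] K. Welzel, Y. Liu, R.A. Hauser, and C. Cartis. Local convergence of adaptively regularized tensor methods. arXiv:2510.25643, 2025.
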